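# Linear Programming with Betting Tests gives Optimal Regret up to an Additive Constant for Irreducible MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We present Betting Linear Programming (BLP), an algorithm for maximizing average reward in an irreducible Markov decision process (MDP) whose transition probabilities, including their supports, are unknown. Tewari and Bartlett proved logarithmic regret for this problem, and later algorithms attain the optimal leading constant with an $o(\log T)$ remainder. We show that the regret of BLP is at most $C^*(P)\log T-C_2(P)\log\log T+O(1)$. Here $C^*(P)$ is the optimal leading constant, and $C_2(P)$ is an explicit constant between $\frac32C^*(P)$ and $2C^*(P)$ that is sensitive to the supports. BLP also has a finite-time regret bound of order $\log T$ divided by the smallest action gap. We prove that no policy with such a bound can improve our asymptotic bound by a diverging amount, except on a null set of MDPs. More generally, we find the exact trade-off between the $\log\log T$ coefficient and the power of the gap in the finite-time bound. BLP does not need the horizon and solves only $O(\log T)$ linear programs in $T$ steps.

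## 1 Introduction

An agent that controls an unknown Markov decision process (MDP) has to keep trying actions that look inferior, since its data may be misleading. The cost of doing so is measured by the *regret* $R_T$, the expected reward lost in $T$ steps relative to an agent that knows the transition function $P$. For irreducible MDPs the best achievable regret is logarithmic in $T$, and its leading coefficient is understood. This paper determines the rest of it, up to an additive constant.

Burnetas and Katehakis [1] proved a logarithmic lower bound and matched it when the supports of the transition distributions are known. The OLP algorithm of Tewari and Bartlett [2] does not need the supports. It satisfies $\limsup_T R_T/\log T\le C_{\rm OLP}(P)$, where $C_{\rm OLP}(P)$ is in general larger than the optimal constant $C^*(P)$. Ok, Proutiere and Tranos [3] extended the lower bound to unknown rewards and general model classes and, under regularity conditions, approached it within any factor larger than one. Pesquerel and Maillard [4] attained the optimal leading constant for ergodic MDPs with unknown rewards and transitions. Boone and Maillard [5] and Boone [6] settled the leading constant for communicating MDPs. Several of these models are broader than ours, but the optimality statements all leave an $o(\log T)$ remainder.

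Another line of work gives bounds that hold for every $T$, with larger leading constants. If $\Phi(P)$ is the smallest positive action gap, these bounds have the form

$$R_T\le c\,\frac{\log T}{\Phi(P)^b},\tag{1}$$

where $c$ depends on the size and the hitting times of the MDP. Auer and Ortner [7] obtain $b=2$. Jaksch, Ortner and Auer [8] obtain $b=1$, with a confidence level tuned to the horizon.

We work in the setting of [2]. For each $b\ge1$, our algorithm BLP satisfies both (1) and

$$R_T\le F_T(P)+O(1),\qquad F_T(P):=\sum_{x\in\mathrm{Crit}(P)}\frac{\phi_x}{K_x}\bigl(\log T-\kappa_x\log\log T\bigr).\tag{2}$$

The sum is over the critical state-action pairs, $\phi_x$ is the gap of the pair $x$, and $K_x$ is a KL divergence. The leading coefficient $\sum_x\phi_x/K_x$ is $C^*(P)$. The number $\kappa_x$ is either $b+\frac12$ or $b+1$. Apart from a borderline case, the larger value occurs exactly when the closest MDP that makes $x$ optimal uses a transition that is impossible under $P$.

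We also prove the converse. If a policy satisfies (1), then $R_T-F_T(P)\to-\infty$ can hold only on a null set of MDPs. A condition such as (1) is necessary for a second-order lower bound, since (2) with large $b$ makes the $\log\log T$ coefficient as negative as we like.

The closest second-order results concern bandits. Honda and Takemura [10] obtained a negative $\log\log T$ term. Garivier, Hadiji, Ménard and Stoltz [11] bounded the expected number of pulls of a suboptimal arm by $(\log T-\log\log T)/K+O(1)$ for a known horizon. Garivier, Ménard and Stoltz [9] proved a lower bound $\log T/K-O(\log\log T)$ under the bandit version of (1) with $b=1$; see also Lattimore [12] for this kind of condition. These results identify the order of the second term but not its coefficient.

We use several existing ideas. Solving the empirical MDP over well-sampled actions only is due to [1]. The dual formula for $K_x$ is due to Honda and Takemura [13]. Our test statistic is a version of Cover's universal portfolio [14], which has been used for inference about means in [15, 16, 17]. The lower bound starts from the change of measure in [9]. Its term $\frac12\log\log T$ parallels Pollak's result for mixture stopping rules [18], and its almost-everywhere form follows Rissanen [19]. The main additional difficulty in an MDP is that the hypothesis to be tested depends on an unknown bias vector, which must be learned from actions chosen by the tests themselves.

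## 2 Preliminaries

The state space $S$ and the action sets $A(i)$ are finite, and $|S|\ge2$. Let $\mathcal X$ be the set of pairs $x=(i,a)$ with $a\in A(i)$, and let $M=|\mathcal X|$. Playing $x$ gives reward $r(x)$ and a next state drawn from $p_x$. As in [2], the rewards are known and $P=(p_x)_{x\in\mathcal X}$ is not. We rescale the rewards to lie in $[0,1]$.

A policy may randomize and use the whole history, but it is not given the horizon. The deterministic stationary policies form the set $\Pi_D$. We identify $\mu\in\Pi_D$ with its set of pairs $\{(i,\mu(i)):i\in S\}$.

**Assumption 1.** *Every $\mu\in\Pi_D$ has an irreducible transition matrix $P^\mu$.*

Let $\mathcal P$ be the set of such $P$. Fix any initial state. The regret of a policy $\pi$ is

$$R_T^\pi(P):=\sup_{\pi'}\mathbb E^{\pi',P}\sum_{t<T}r(s_t,a_t)-\mathbb E^{\pi,P}\sum_{t<T}r(s_t,a_t).$$

Let $N_T(x)$ be the number of plays of $x$ before time $T$. We realize the process with independent variables $J_{x,1},J_{x,2},\ldots\sim p_x$, where the $n$-th play of $x$ leads to the state $J_{x,n}$.

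The members of $\mathcal P$ with a given pattern of supports form a product of open simplices. "Almost every $P$" means almost every $P$ under the uniform measure on this product, for every pattern. Sparse MDPs are therefore included.

### 2.1 Optimality equations

Let $v=(\lambda,h)\in\mathbb R\times\mathbb R^S$, normalized so that $\max_jh(j)=0$. Write $|v-v'|:=|\lambda-\lambda'|+\|h-h'\|_\infty$. For $x=(i,a)$ define

$$B_x(v):=r(x)-\lambda-h(i),\qquad \phi_x(v):=\langle p_x,-h\rangle-B_x(v).$$

Note that $|B_x(v)-B_x(v')|\le|v-v'|$.

Suppose $\mathcal D\subseteq\mathcal X$ contains a pair at every state. The optimality equations of the problem restricted to $\mathcal D$ are

$$\min_{a:(i,a)\in\mathcal D}\phi_{(i,a)}(v)=0\qquad(i\in S).\tag{3}$$

Under Assumption 1 they have a unique normalized solution $v_{\mathcal D}=(\lambda_{\mathcal D},h_{\mathcal D})$, the optimal gain and bias, which can be found by linear programming [20, Ch. 8]. We call $\mu\subseteq\mathcal D$ *optimal for $\mathcal D$* if it attains all the minima. In that case $v_\mu=v_{\mathcal D}$.

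Put $v^*=(\lambda^*,h^*):=v_{\mathcal X}$, $B_x:=B_x(v^*)$ and $\phi_x:=\phi_x(v^*)\ge0$. Define

$$\Phi(P):=\min\bigl(\{1\}\cup\{\phi_x:\phi_x>0\}\bigr),\qquad g(\mu):=\lambda^*-\lambda_\mu\in[0,1].$$

If $\nu_\mu$ is the stationary distribution of $P^\mu$, then for every $v=(\lambda,h)$,

$$\sum_i\nu_\mu(i)\,\phi_{(i,\mu(i))}(v)=\lambda-\lambda_\mu.\tag{4}$$

### 2.2 Critical pairs

A pair is *critical*, written $x\in\mathrm{Crit}(P)$, if $\phi_x>0$ and $B_x>0$. For such a pair let

$$Z_x:=-h^*/B_x\ge0,\qquad K_x:=\min\{\mathrm{KL}(p_x\|q):\langle q,Z_x\rangle\le1\},$$

where $q$ ranges over all distributions on $S$. The constraint says that $x$ becomes optimal if $p_x$ is replaced by $q$. Note that $\langle p_x,Z_x\rangle=1+\phi_x/B_x>1$. Set $C^*(P):=\sum_{x\in\mathrm{Crit}(P)}\phi_x/K_x$. Pinsker's inequality gives $C^*(P)\le C_{\rm OLP}(P)$.

Fix a state $j^*$ with $h^*(j^*)=0$. The following is the duality of [13].

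**Lemma 2.** *Let $x$ be critical. The function $f(u)=\sum_{j:p_x(j)>0}p_x(j)\log(1-u+uZ_x(j))$ has a unique maximizer $u_x$ on $[0,1]$. We have $u_x>0$ and $K_x=f(u_x)\in(0,\infty)$. The minimum defining $K_x$ is attained by the distribution $q_x$ that equals $p_x/(1-u_x+u_xZ_x)$ on the support of $p_x$ and puts its remaining mass on $j^*$. Moreover $\langle q_x,Z_x\rangle=1$, and there is no remaining mass if $u_x<1$.*

All lemmas are proved in the appendix. We call a critical pair *interior* if $u_x<1$ and *boundary* if $u_x=1$. Fix $b\ge1$ from now on. The coefficients in (2) are

$$\kappa_x:=\begin{cases}b+\frac12&\text{if $x$ is interior},\\ b+1&\text{if $x$ is boundary}.\end{cases}$$

For example, let $S=\{0,1\}$, with reward equal to the state and with a uniformly moving action at each state. Add an action at state 1 that moves to state 0 with probability $p>\frac12$. This pair is critical. It is interior if $p<1$ and boundary if $p=1$.

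### 2.3 Hitting times

Define

$$\tau=\tau(P):=1+\max_{\mu\in\Pi_D}\max_{i\ne j}\mathbb E_i^{\mu,P}[\min\{t:s_t=j\}].$$

This function is continuous on $\mathcal P$. Expected return times are at most $\tau$, so $\nu_\mu(i)\ge1/\tau$. Hence (4) gives

$$\max_{x\in\mu}\phi_x\le\tau g(\mu),\qquad g(\mu)>0\ \Rightarrow\ g(\mu)\ge\Phi/\tau.\tag{5}$$

The difference $h_\mu(i)-h_\mu(j)$ is the expected sum of $r-\lambda_\mu$ on the way from $i$ to $j$. Therefore $\|h_{\mathcal D}\|_\infty\le\tau-1$ for every $\mathcal D$, and $\phi_x\le\tau$.

By telescoping, the expected reward of any policy is $T\lambda^*+h^*(s_0)-\mathbb Eh^*(s_T)-\sum_x\phi_x\mathbb EN_T(x)$. Consequently

$$\Bigl|R_T^\pi(P)-\sum_x\phi_x\,\mathbb EN_T(x)\Bigr|\le\tau.\tag{6}$$

Hitting times also control the sensitivity of (3).

**Lemma 3.** *(a) For every $\mathcal D$, $|v_{\mathcal D}-v^*|\le2\tau^2(\lambda^*-\lambda_{\mathcal D})$.*

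*(b) Suppose $\hat P\in\mathcal P$ and $\|\hat p_x-p_x\|_1\le\epsilon\le1/(2\tau)$ for all $x\in\mathcal D$. Let $\hat v$ and $\hat\mu$ be the solution of (3) and an optimal policy for $\mathcal D$ under $\hat P$. Then $|\hat v-v_{\mathcal D}|\le2\tau^2\epsilon$, and the true gain of $\hat\mu$ satisfies $\lambda_{\hat\mu}\ge\lambda_{\mathcal D}-2\tau^2\epsilon$.*

We can now state condition (1) precisely.

**Definition 4.** *A policy $\pi$ is $b$-regular if for every $\tau_0$ there is a $c$ such that $R_T^\pi(P)\le c\log T/\Phi(P)^b$ for all $T\ge2$ and all $P\in\mathcal P$ with $\tau(P)\le\tau_0$.*

## 3 The betting LP algorithm and its regret bound

Let $\omega=\frac12\mathrm{Unif}[0,1]+\frac12\delta_1$. For $z:S\to[0,\infty)$ define the *wealth* and the thresholds

$$W_{x,n}(z):=\int\prod_{m=1}^n\bigl(1-u+uz(J_{x,m})\bigr)\,\omega(du),\qquad \theta_k:=|\Pi_D|\max\Bigl\{2^{k/2},\frac{2^k}{k^{b+1}}\Bigr\}.$$

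The wealth is nondecreasing in $z$, and it is computed from the transition counts by integrating a polynomial. A large value of $W_{x,n}(-h/B_x(v))$ is evidence that $\phi_x(v)>0$.

In the algorithm, $N(x)$ and $N(x,j)$ are the current numbers of plays of $x$ and of transitions from $x$ to $j$. They are never reset. During epoch $k$, the call Sample$(i,a)$ follows the *incumbent* policy $\mu_k$ until the state is $i$, and then plays $a$ once.

---

**Algorithm 1** Betting Linear Programming

Choose any $\mu_1\in\Pi_D$. For each epoch $k=1,2,\ldots$:

1. While some $x\in\mu_k$ has $N(x)<2^k$, call Sample$(x)$.
2. Set $\mathcal D\leftarrow\{x:N(x)\ge2^k\}$ and $\hat p_x(j)\leftarrow\dfrac{1+N(x,j)}{|S|+N(x)}$. Solve (3) for $(\hat P,\mathcal D)$, obtaining $\hat v=(\hat\lambda,\hat h)$ and an optimal policy $\hat\mu$.
3. Look for a pair $x\notin\mathcal D$ such that
$$B_x(\hat v)>0\quad\text{and}\quad W_{x,N(x)}\bigl(-\hat h/B_x(\hat v)\bigr)<\theta_k.$$
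4. If there is one, call Sample$(x)$. Then go to step 2 if $N(x)=2^k$, and to step 3 otherwise.
5. If there is none, set $\mu_{k+1}\leftarrow\hat\mu$ and end the epoch.

---

Each pair outside the linear program is sampled until the data rule it out or until it has enough samples to enter the program. At most $M$ programs are solved per epoch. Epoch $k$ cannot end before time $2^k$, so the first $T$ steps lie in the first $\lceil\log_2T\rceil$ epochs.

Below, $C$ denotes a quantity bounded by a polynomial in $M$ and $\tau$, where the polynomial depends only on $b$. The constants $c,c'$ and those in $O(\cdot)$ may depend on the MDP, on $b$ and on the policy. All of them may change from line to line.

**Theorem 5.** *For every $P\in\mathcal P$, Algorithm 1 satisfies*

*(a) $R_T(P)\le C\log T/\Phi(P)^b$ for all $T\ge2$, so that it is $b$-regular;*

*(b) as $T\to\infty$,*
$$R_T(P)\le\sum_{x\in\mathrm{Crit}(P)}\frac{\phi_x}{K_x}\bigl(\log T-\kappa_x\log\log T\bigr)+O(1).$$

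*Proof.* Call the last play of a call to Sample in step 4 a *test play*. Let $\ell=\lceil\log_2T\rceil$, and let $\mathcal N_\ell(x)$ be the number of test plays of $x$ in epochs $1,\ldots,\ell$. Put

$$g_k:=g(\mu_k),\qquad\Gamma_\ell:=\sum_{k\le\ell}2^k\,\mathbb Eg_k.$$

Each call to Sample in epoch $k$ increases a count that was below $2^k$, so there are at most $M2^k$ calls. Given the past, each call lasts at most $\tau$ steps in expectation. Every play other than a test play follows $\mu_k$, and so has gap at most $\tau g_k$ by (5). Thus (6) gives

$$R_T(P)\le\tau+M\tau^2\,\Gamma_\ell+\sum_x\phi_x\,\mathbb E\mathcal N_\ell(x).$$

Part (a) follows from Propositions 6 and 7 below. Part (b) follows from Propositions 6 and 8, because $\ell\log2=\log T+O(1)$ and $\log\ell=\log\log T+O(1)$. $\square$

**Proposition 6.** *We have $\Gamma_\ell\le C\ell/\Phi^b$ for all $\ell\ge1$, and $\sup_\ell\Gamma_\ell<\infty$.*

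**Proposition 7.** *If $\phi_x>0$, then $\phi_x\,\mathbb E\mathcal N_\ell(x)\le C\ell/\phi_x+C\Gamma_\ell$ for all $\ell\ge1$.*

**Proposition 8.** *If $x$ is critical, then $K_x\,\mathbb E\mathcal N_\ell(x)\le\ell\log2-\kappa_x\log\ell+O(1)$. If $\phi_x>0$ and $x$ is not critical, then $\mathbb E\mathcal N_\ell(x)=O(1)$.*

## 4 A matching lower bound

**Theorem 9.** *Let $\pi$ be any $b$-regular policy.*

*(a) For almost every $P\in\mathcal P$,*
$$\limsup_{T\to\infty}\bigl[R_T^\pi(P)-F_T(P)\bigr]>-\infty.$$

*(b) For every $P\in\mathcal P$, the bound $R_T^\pi(P)\ge C^*(P)(\log T-\kappa\log\log T)-O(1)$ holds for all large $T$ with $\kappa=b+2$, and along a sequence $T\to\infty$ with $\kappa=b+1$.*

*Proof.* For a critical pair $x$ define

$$D_k^x:=K_x\,\mathbb E^{\pi,P}N_{2^k}(x)-k\log2,\qquad \bar D_L^x:=\frac1L\sum_{L<k\le2L}D_k^x.$$

For $L<k\le2L$ we have $\log\log2^k=\log L+O(1)$. By (6),

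$$\frac1L\sum_{L<k\le2L}\bigl[R_{2^k}^\pi(P)-C^*(P)\log2^k\bigr]\ge\sum_{x\in\mathrm{Crit}(P)}\frac{\phi_x}{K_x}\bar D_L^x-\tau.\tag{7}$$

The second claim of (b) follows from (7) and Proposition 10 below. The first follows from (6) and the same proposition, with $k=\lfloor\log_2T\rfloor$ and $L=k-1$, since $N_T(x)\ge N_{2^k}(x)$.

For (a), fix a support pattern with uniform probability measure $\varrho$. Put $X_L^x=\bar D_L^x+\kappa_x\log L$ if $x$ is critical, and $X_L^x=0$ otherwise. Where $x$ is a boundary pair, Proposition 10 gives $\inf_LX_L^x>-\infty$. Where it is interior, Proposition 11 applies. Together with a union bound over $x$, they give

$$\lim_{y\to\infty}\limsup_{L\to\infty}\varrho\bigl\{\min_xX_L^x<-y\bigr\}=0.$$

By Fatou's lemma, the set on which $\min_xX_L^x\to-\infty$ is therefore null. For any $P$ outside it, there are a number $y$ and infinitely many $L$ such that $X_L^x\ge-y$ for every $x$. For each such $L$, (7) gives a $k\in(L,2L]$ with $R_{2^k}^\pi(P)\ge F_{2^k}(P)-O(1)$. $\square$

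**Proposition 10.** *For every $P\in\mathcal P$ and every critical $x$,*
$$\min_{L<k\le2L}D_k^x\ge-(b+2)\log L-O(1),\qquad\bar D_L^x\ge-(b+1)\log L-O(1).$$

**Proposition 11.** *For every support pattern and every pair $x$,*
$$\lim_{y\to\infty}\limsup_{L\to\infty}\varrho\bigl\{P:\ x\text{ is interior and }\bar D_L^x<-(b+\tfrac12)\log L-y\bigr\}=0.$$

The null set in Theorem 9(a) cannot be removed. Given $P_0$ with an interior pair, replace $\omega$ by the average of $\omega$ and the uniform distribution on the finitely many values $u_x(P_0)$. The proof of Proposition 6 works for any probability measure on $[0,1]$. The proofs of Propositions 7 and 8 use only lower bounds on the wealth, which lose a factor of two. So the modified algorithm still satisfies Theorem 5. At $P_0$, the new atoms allow $\iota=0$ in (11) below, which gives the coefficient $b+1$ for every critical pair. The value $b+1$ in Theorem 9(b) is thus attained at any prescribed MDP.

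## 5 Proofs of auxiliary propositions

We need two elementary estimates.

**Lemma 12.** *For $z\ge0$, $n\ge0$ and $u\in(0,1)$,*
$$W_{x,n}(z)\ge\frac{\min(u,1-u)}{4\sqrt{n+1}}\prod_{m=1}^n\bigl(1-u+uz(J_{x,m})\bigr).$$

**Lemma 13.** *Let $\Sigma_n$ be the partial sums of i.i.d. variables in $[-d,d]$ with mean $\xi>0$. For $y\ge0$,*
$$\mathbb E\,\#\{n\ge0:\Sigma_n\le y\}\le y/\xi+3d^2/\xi^2.$$

Set $\epsilon_k=4|S|\sqrt{k/2^k}$ and $e_k=2\tau^2\epsilon_k$. If $\epsilon_k\le1/(2\tau)$, let $G_k$ be the event that, for all $x$ and all $n\ge2^k$, the estimate in step 2 based on $J_{x,1},\ldots,J_{x,n}$ is within $\epsilon_k$ of $p_x$ in $L_1$. Otherwise let $G_k$ be empty, which happens only when $2^k\le C$.

By Hoeffding's inequality, an empirical frequency based on $n$ samples has error above $\sqrt{2\log n/n}$ with probability at most $2n^{-4}$. Smoothing adds at most $2|S|/n$ to the $L_1$ error, and $\log n/n\le k/2^k$ for $n\ge2^k$. A union bound gives

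$$\mathbb P(G_k^c)\le C4^{-k}.\tag{8}$$

Every set $\mathcal D$ used in epoch $k$ contains $\mu_k$. By Lemma 3, on $G_k$ every solution computed in that epoch satisfies

$$|\hat v-v_{\mathcal D}|\le e_k,\qquad\lambda_{\hat\mu}\ge\lambda_{\mathcal D}-e_k,\qquad|\hat v-v^*|\le e_k+2\tau^2g_k.\tag{9}$$

We will also use two counting facts. A test play of $x$ in epoch $k$ is made at a count $N(x)<2^k$. Different test plays of $x$, in any epochs, are made at different counts.

*Proof of Proposition 6.* Fix $\mu\in\Pi_D$ with $g:=g(\mu)>0$. Applying (4) to an optimal policy and to $v_\mu$ gives a pair $x=x(\mu)$ with $\phi_x(v_\mu)\le-g$. Writing $B=B_x(v_\mu)$, this means $0\le\langle p_x,-h_\mu\rangle\le B-g$. Define the nonrandom quantities

$$\beta=B-g/4>0,\qquad z_\mu=\frac{-h_\mu+g/4}{\beta},\qquad\eta=\frac g{2\tau}.$$

Then $\langle p_x,z_\mu\rangle\le1-g/(2\beta)$ and $z_\mu\le\tau/\beta\le e^{\tau/\beta}$. Therefore

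$$\langle p_x,z_\mu^{1+\eta}\rangle\le e^{g/(2\beta)}\Bigl(1-\frac g{2\beta}\Bigr)\le1.$$

By convexity, $\langle p_x,(1-u+uz_\mu)^{1+\eta}\rangle\le1$ for all $u\in[0,1]$. Hence

$$\int\prod_{m\le n}\bigl(1-u+uz_\mu(J_{x,m})\bigr)^{1+\eta}\,\omega(du)$$

is a nonnegative supermartingale in $n$ that starts at 1. By Jensen's inequality it dominates $W_{x,n}(z_\mu)^{1+\eta}$. Let $H_{k,\mu}$ be the event that $W_{x,n}(z_\mu)\ge\theta_k$ for some $n$. Ville's maximal inequality gives

$$\mathbb P(H_{k,\mu})\le\theta_k^{-1-\eta}\le\frac{k^{b+1}2^{-k}}{|\Pi_D|}\,2^{-kg/(4\tau)}.\tag{10}$$

Now suppose $G_k$ holds. Let $\mathcal D$ and $\hat v$ be the last ones of epoch $k$, and let $\mu$ be optimal for $\mathcal D$ under $P$. By (9), $g_{k+1}\le g(\mu)+e_k$. There are two cases.

- If $g(\mu)\le4e_k$, then $g_{k+1}\le5e_k$. By (5), $g_{k+1}=0$ unless $5\tau e_k\ge\Phi$.
- If $g(\mu)>4e_k$, then $g_{k+1}\le2g(\mu)$. The pair $x=x(\mu)$ is not in $\mathcal D$, because $\phi_x(v_{\mathcal D})<0$. By (9), $B_x(\hat v)\ge\beta>0$ and $-\hat h/B_x(\hat v)\le z_\mu$. Since the epoch ended, the wealth of $x$ was at least $\theta_k$. By monotonicity, $H_{k,\mu}$ occurs.

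Using (8) and summing (10) over $\mu$, we obtain

$$2^k\,\mathbb Eg_{k+1}\le5\cdot2^ke_k\mathbf 1[5\tau e_k\ge\Phi]+C2^{-k}+2\max_{\Phi/\tau\le g\le1}g\,k^{b+1}2^{-kg/(4\tau)}.$$

For fixed $P$, each of the three terms is summable in $k$. This proves $\sup_\ell\Gamma_\ell<\infty$.

For $k\le\ell$, the first term is at most $C\sqrt{\ell2^k}$, and it vanishes unless $2^k\le C\ell/\Phi^2$. Its sum over $k\le\ell$ is therefore at most $C\ell/\Phi$. In the third term, $(gk)^{b+1}2^{-kg/(4\tau)}\le C$, so that term is at most $C/\Phi^b$ for each $k$. Since $\Phi\le1\le b$, we get $\Gamma_\ell\le C\ell/\Phi^b$. $\square$

*Proof of Proposition 7.* Write $\phi=\phi_x$. Call epoch $k$ *accurate* if $G_k$ holds, $e_k\le\phi/8$ and $2\tau^2g_k\le\phi/8$. By (8) and Markov's inequality, the other epochs contribute at most

$$\sum_{k\le\ell}\phi\,2^k\Bigl(C4^{-k}+\mathbf 1[e_k>\phi/8]+\frac{16\tau^2\,\mathbb Eg_k}{\phi}\Bigr)\le\frac{C\ell}\phi+C\Gamma_\ell$$

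to $\phi\,\mathbb E\mathcal N_\ell(x)$.

In an accurate epoch $|\hat v-v^*|\le\phi/4$. A test play requires $B_x(\hat v)>0$, so we may assume $B_x>-\phi/4$. Put

$$\beta=B_x+\phi/2,\qquad z=(-h^*-\phi/4)_+/\beta.$$

Since $B_x+\phi=\langle p_x,-h^*\rangle$, we have $\phi/4\le\beta\le\tau$. At a test play in an accurate epoch, $z\le-\hat h/B_x(\hat v)$.

The function $Y=\beta(z-1)$ takes values in $[-\tau,\tau]$ and has $p_x$-mean at least $\phi/4$. Take $s=\phi/(8\tau^2)$ and $u=s\beta\in[\phi^2/(32\tau^2),1/8]$, so that $1-u+uz=1+sY$. Let $\Sigma_n=\sum_{m\le n}\log(1+sY(J_{x,m}))$. Its increments are at most $\phi/(4\tau)$ in absolute value. Because $\log(1+t)\ge t-t^2$ for $|t|\le1/8$, their mean is at least

$$s\phi/4-s^2\tau^2=\phi^2/(64\tau^2).$$

By Lemma 12, a test play at count $n$ in an accurate epoch $k\le\ell$ implies

$$\Sigma_n\le\log\bigl(4\cdot2^{k/2}\theta_k/u\bigr)\le C\ell.$$

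Here we used $\phi\ge e_k\ge2^{-k/2}$ and $|\Pi_D|\le2^M$. By Lemma 13, the expected number of such counts $n$ is at most $C\ell/\phi^2$. $\square$

*Proof of Proposition 8.* By (5), $\mathbb P(g_k>0)\le\tau\,\mathbb Eg_k/\Phi$. Proposition 6 and (8) therefore give

$$\sum_k2^k\,\mathbb P\bigl(G_k^c\cup\{g_k>0\}\bigr)<\infty.$$

At a cost of $O(1)$, we may count only epochs $k\ge k_0$ in which $G_k$ holds and $g_k=0$. Here $k_0$ is a sufficiently large constant depending on $P$ and $b$. In these epochs $|\hat v-v^*|\le e_k$. Write $\hat Z=-\hat h/B_x(\hat v)$.

*Case $B_x>0$.* Let $\Sigma_n=\sum_{m\le n}\log(1-u_x+u_xZ_x(J_{x,m}))$. By Lemma 2, its increments are bounded and have mean $K_x$. We have $\|\hat Z-Z_x\|_\infty=O(e_k)$, and $1-u_x+u_xZ_x$ is positive on the support of $p_x$. Put $\iota=b+1-\kappa_x\in\{\frac12,0\}$. Lemma 12 for an interior pair, or the atom of $\omega$ for a boundary pair, gives

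$$\log W_{x,n}(\hat Z)\ge\Sigma_n-cne_k-\iota\log(n+1)-c.\tag{11}$$

A test play at count $n$ in epoch $k$ therefore implies

$$\Sigma_n\le k\log2-(b+1)\log k+\iota\log(n+1)+cne_k+c.\tag{12}$$

If $n\ge4k/K_x$ and $k_0$ is large, the right side is at most $nK_x/2$. The expected number of $n$ with $\Sigma_n-nK_x/2\le0$ is finite by Lemma 13.

If $n<4k/K_x$, then $ne_k=O(1)$ and $\log(n+1)\le\log k+O(1)$. The function $k\log2-\kappa_x\log k$ is positive and increasing for $k\ge k_0$. So for $k_0\le k\le\ell$, (12) gives

$$\Sigma_n\le\ell\log2-\kappa_x\log\ell+c'.$$

Lemma 13 bounds the expected number of such $n$ by $(\ell\log2-\kappa_x\log\ell)/K_x+O(1)$.

*Case $B_x<0$.* For large $k_0$ we have $B_x(\hat v)<0$, so there are no test plays.

*Case $B_x=0$.* Since $\langle p_x,-h^*\rangle=\phi_x>0$, the set $S^-=\{j:h^*(j)<0\}$ has $p_x$-probability $\alpha>0$. A test play requires $0<B_x(\hat v)\le e_k$. For large $k_0$ this forces $\hat Z\ge2^{k/3}$ on $S^-$.

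Suppose that $n\ge24/\alpha$ and that at least $\alpha n/2$ of $J_{x,1},\ldots,J_{x,n}$ lie in $S^-$. Lemma 12 with $u=\frac12$ gives, for large $k_0$,

$$W_{x,n}(\hat Z)\ge\frac{2^{k\alpha n/6-n}}{8\sqrt{n+1}}\ge2^{k\alpha n/12}\ge4^k\ge\theta_k.$$

So there is no test play at such a count. By Hoeffding's inequality, the expected number of other counts is finite. $\square$

*Proof of Proposition 10.* Let $x=(i,a)$ and let $L$ be large. Define $Q^L$ by replacing the row $p_x$ of $P$ with

$$q^L=(1-1/L)\,q_x+\delta_{j^*}/L.$$

The support of $q_x$ contains that of $p_x$. Hence $Q^L$ and its limit belong to $\mathcal P$, and $\tau(Q^L)$ is bounded in $L$. Let $\mathbb Q$ be the law of the process under $\pi$ and $Q^L$.

*Step 1: the gaps of $Q^L$.* Let $w(j)$ be the least expected time to reach $i$ from $j$ under $P$, using only pairs with zero gap, so that $w(i)=0$. For a pair $x'$ at a state $j$, put $\psi_{x'}=1+\langle p_{x'},w\rangle-w(j)$. If $j\ne i$, the Bellman equation for this shortest path problem says that the minimum of $\psi_{x'}$ over the zero-gap pairs at $j$ is 0. If $j=i$, then $\psi_{x'}\ge1$. Set

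$$\gamma=\frac{B_x}{L\,(1+\langle q^L,w\rangle)},$$

which is of order $1/L$.

We compute the gaps under $Q^L$ relative to $(\lambda^*+\gamma,\,h^*-\gamma w)$; normalizing the bias does not change them. A pair $x'\ne x$ has gap $\phi_{x'}+\gamma\psi_{x'}$. Since $\langle q^L,-h^*\rangle=(1-1/L)B_x$, the pair $x$ has gap $-B_x/L+\gamma(1+\langle q^L,w\rangle)=0$.

For large $L$ these numbers are nonnegative, with a zero at every state. By (3), they are the true gaps of $Q^L$. Consequently $\Phi(Q^L)\ge c/L$, and every action other than $a$ at $i$ has gap at least $\gamma$. Regularity at time $4^L$, together with (6), gives

$$\mathbb E_{\mathbb Q}\,\#\{t<4^L:s_t=i,\ a_t\ne a\}=O(L^{b+1}/\gamma)=O(L^{b+2}).\tag{13}$$

*Step 2: under $Q^L$, the pair $x$ is rarely neglected.* Start with the set $\{i\}$, and repeatedly add any state all of whose actions enter the current set with positive $P$-probability. This exhausts $S$, since otherwise some deterministic policy would keep the complement closed. The transitions used here have $Q^L$-probabilities bounded below uniformly in $L$. Thus, conditionally on the past, any block of $|S|$ consecutive times contains a visit to $i$ with $\mathbb Q$-probability bounded away from zero.

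Let $L<k\le2L$. By comparison with a binomial variable, the interval $[2^{k-1},2^k)$ contains at least $2c\,2^k$ visits to $i$, except with probability $4^{-k}$. On the event

$$E_k:=\{N_{2^k}(x)\le L^2\},$$

at most $L^2\le c\,2^k$ of these visits use $a$. The intervals are disjoint, so (13) implies

$$\sum_{L<k\le2L}2^k\,\mathbb Q(E_k)=O(L^{b+2}).\tag{14}$$

Put $\Lambda_k=\min\{k\log2,\,-\log\mathbb Q(E_k)\}$. Then $\sum_{L<k\le2L}2^ke^{-\Lambda_k}=O(L^{b+2})$. We bound each term by the sum, and also apply Jensen's inequality to the average. This gives

$$\begin{aligned}\Lambda_k-k\log2&\ge-(b+2)\log L-O(1),\\ \frac1L\sum_{L<k\le2L}(\Lambda_k-k\log2)&\ge-(b+1)\log L-O(1).\end{aligned}\tag{15}$$

*Step 3: change of measure.* Restrict all laws to the history up to time $2^k$. Regularity at $P$ gives $\mathbb EN_{2^k}(x)=O(L)$, so $\mathbb P(E_k^c)=O(1/L)$. Also $\mathrm{KL}(p_x\|q^L)\le K_x+2/L$. By the chain rule,

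$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\mathrm{KL}(p_x\|q^L)\,\mathbb EN_{2^k}(x)\le K_x\,\mathbb EN_{2^k}(x)+O(1).\tag{16}$$

For any law $\mathbb P'$ with $\mathbb P'(E_k^c)=O(1/L)$, data processing and $\Lambda_k\le2L$ give

$$\mathrm{KL}(\mathbb P'\|\mathbb Q)\ge\mathbb P'(E_k)\log\frac1{\mathbb Q(E_k)}-\log2\ge\Lambda_k-O(1).\tag{17}$$

Take $\mathbb P'=\mathbb P$ and combine (15), (16) and (17). $\square$

*Proof of Proposition 11.* We divide the MDPs in which $x$ is interior into line segments, along each of which the alternative $Q^L$ is the same.

Fix all rows other than $x$, and let $S_x$ be the prescribed support of $p_x$. Whenever $\phi_x>0$ we have $v^*=v_{\mathcal X\setminus\{x\}}$, so $B_x$ and $Z=Z_x$ are determined by the fixed rows. If $x$ is interior, Lemma 2 shows that $p_x$ has the form

$$p^u=q\cdot(1-u+uZ),\qquad u\in(0,1),\quad\operatorname{supp}q=S_x,\quad\langle q,Z\rangle=1,$$

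and $Z$ is not constant on $S_x$.

Conversely, each such $p^u$ is a distribution with support $S_x$, and

$$\langle p^u,Z\rangle=1+u\operatorname{Var}_q(Z)>1.\tag{18}$$

For this row $x$ is critical and $f'(u)=\langle q,Z-1\rangle=0$, so $u_x=u$ and $q_x=q$. Thus $(q,u)\mapsto p^u$ is a smooth bijection onto the set of rows for which $x$ is interior. Its inverse is smooth by the implicit function theorem, since $f''<0$.

Now fix $q$ and a compact interval $I\subset(0,1)$. Let $P^u$ be the MDP with row $p^u$, and let $\mathbb P_u$ be the corresponding law. All the $P^u$ have the same $Q^L$, and hence the same $\Lambda_k$. On $I$, $\tau(P^u)$ is bounded and $\Phi(P^u)$ is bounded away from zero. So (16) and the bound $\mathbb P_u(E_k^c)=O(1/L)$ hold uniformly over $u\in I$.

Define

$$U=\bigl\{u\in I:\bar D_L^x(P^u)<-(b+\tfrac12)\log L-y\bigr\},$$

and suppose its Lebesgue measure $|U|$ is positive. The constants below do not depend on $U$ or $y$. Draw $u$ uniformly from $U$. For $L<k\le2L$, let $\sigma$ be the history up to time $2^k$ and $\bar{\mathbb P}$ its marginal law. With $\mathcal I$ denoting mutual information,

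$$\frac1{|U|}\int_U\mathrm{KL}(\mathbb P_u\|\mathbb Q)\,du=\mathcal I(u;\sigma)+\mathrm{KL}(\bar{\mathbb P}\|\mathbb Q).\tag{19}$$

The last term is at least $\Lambda_k-O(1)$ by (17).

To bound the mutual information, we estimate $u$ from $\sigma$. We have $p^u\le\rho\,q^L$ with $\rho=2(1+\max_jZ(j))$. Let $n=\lceil L\log2/(2\log\rho)\rceil$. On the event $\{N_{2^k}(x)<n\}\subseteq E_k$, the likelihood ratio of $\mathbb P_u$ to $\mathbb Q$ is at most $\rho^{n-1}\le2^{L/2}$. By (14),

$$\mathbb P_u\bigl(N_{2^k}(x)<n\bigr)\le2^{L/2}\,\mathbb Q(E_k)=O(1/L).$$

Set $\hat u=0$ on this event. Otherwise $\sigma$ reveals $J_{x,1},\ldots,J_{x,n}$, and we set

$$\hat u=\frac{n^{-1}\sum_{m\le n}Z(J_{x,m})-1}{\operatorname{Var}_q(Z)}.$$

By (18), this expression has mean $u$ and variance $O(1/n)$ under $\mathbb P_u$. Hence $\mathbb E(\hat u-u)^2=O(1/L)$. The Gaussian maximizes differential entropy for a given second moment, so

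$$\mathcal I(u;\sigma)\ge\log|U|-\tfrac12\log\bigl(2\pi e\,\mathbb E(\hat u-u)^2\bigr)\ge\log|U|+\tfrac12\log L-O(1).$$

Insert this into (19), apply (16), and average over $k$ using (15). The result is

$$\frac1{|U|}\int_U\bar D_L^x(P^u)\,du\ge-(b+\tfrac12)\log L+\log|U|-O(1).$$

Comparing with the definition of $U$, we get $|U|\le ce^{-y}$ for all large $L$ and all $y$.

Since $I$ was arbitrary, the double limit in the proposition vanishes for every finite absolutely continuous measure on the segment $\{P^u:0<u<1\}$. The smooth change of variables above shows that the conditional measures of $\varrho$ on the segments are of this kind. Finally, integrate over $q$ and then over the other rows, using the reverse Fatou lemma in $L$ and dominated convergence in $y$. $\square$

## Appendix

*Proof of Lemma 2.* Write $p=p_x$ and $Z=Z_x$. The function $f$ is upper semicontinuous and strictly concave, with $f(0)=0$ and $f'(0)=\langle p,Z\rangle-1>0$. So it has a unique maximizer $u>0$, and $f(u)>0$. At this point $1-u+uZ>0$ on the support of $p$, and $f'(u)\ge0$, with equality if $u<1$. Summing over the support, put

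$$m_0=\sum_j\frac{p(j)}{1-u+uZ(j)},\qquad m_1=\sum_j\frac{p(j)Z(j)}{1-u+uZ(j)}.$$

Then $(1-u)m_0+um_1=1$ and $m_1-m_0=f'(u)$. If $u<1$, this gives $m_0=m_1=1$. If $u=1$, it gives $m_0\le m_1=1$, and $j^*$ lies outside the support because $Z(j^*)=0$. In both cases $q_x$ is a distribution with $\langle q_x,Z\rangle=1$ and $\mathrm{KL}(p\|q_x)=f(u)$. For any feasible $q$, Jensen's inequality gives

$$f(u)-\mathrm{KL}(p\|q)\le\log\langle q,1-u+uZ\rangle\le0.\qquad\square$$

*Proof of Lemma 3.* We first show that if a normalized $v=(\lambda,h)$ satisfies each equation in (3) to within $\eta$, then

$$|\lambda-\lambda_{\mathcal D}|\le\eta,\qquad|v-v_{\mathcal D}|\le2\tau\eta.\tag{20}$$

Let $\mu$ be optimal for $\mathcal D$, and let $\mu'\subseteq\mathcal D$ attain the minima for $v$. With $d=h-h_{\mathcal D}$ and $\delta=\lambda-\lambda_{\mathcal D}$, we have

$$\delta+d-P^\mu d\ge-\eta,\qquad\delta+d-P^{\mu'}d\le\eta.$$

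Averaging against $\nu_\mu$ and $\nu_{\mu'}$ gives $|\delta|\le\eta$. Hence $d\ge P^\mu d-2\eta$. Optional stopping at the hitting time of $j$ gives $d(i)\ge d(j)-2\eta(\tau-1)$ for all $i,j$. The normalization implies $\min d\le0\le\max d$, so $\|d\|_\infty\le2\eta(\tau-1)$. This proves (20).

For (a), let $\mu$ be optimal for $\mathcal D$. Apply (20) to $v^*$ and the problem restricted to $\mu$. By (5), we may take $\eta=\tau g(\mu)$.

For (b), we have $|\langle\hat p_x-p_x,\hat h\rangle|\le\eta:=\epsilon\|\hat h\|_\infty/2$ for $x\in\mathcal D$, because $\hat h\le0$. So (20) applies to $\hat v$ and gives $\|\hat h\|_\infty\le\tau+\tau\epsilon\|\hat h\|_\infty$. Therefore $\|\hat h\|_\infty\le2\tau$, $\eta\le\tau\epsilon$ and $|\hat v-v_{\mathcal D}|\le2\tau^2\epsilon$. By (4) and (20), $\lambda_{\hat\mu}\ge\hat\lambda-\eta\ge\lambda_{\mathcal D}-2\eta$. $\square$

*Proof of Lemma 12.* Put $\alpha=\min(u,1-u)$, $z_m=z(J_{x,m})$ and $y_m=(z_m-1)/(1-u+uz_m)$, so that $|y_m|\le1/\alpha$. Let $0\le s\le\alpha/(2\sqrt{n+1})$. The integrand defining the wealth at $u\pm s$ equals its value at $u$ times $\prod_m(1\pm sy_m)$. By the AM–GM inequality,

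$$\prod_m(1+sy_m)+\prod_m(1-sy_m)\ge2\prod_m(1-s^2y_m^2)^{1/2}\ge2\sqrt{3/4}\ge1.$$

Integrate over $s$, and recall that the uniform part of $\omega$ has weight $\frac12$. $\square$

*Proof of Lemma 13.* Let $n^*$ be the first $n$ with $\Sigma_n>y$. Wald's identity gives $\mathbb En^*\le(y+d)/\xi$. By the strong Markov property and Hoeffding's inequality, the expected number of later $n$ with $\Sigma_n\le y$ is at most $\sum_{n\ge1}e^{-n\xi^2/(2d^2)}\le2d^2/\xi^2$. Finally, $d/\xi\le d^2/\xi^2$. $\square$

## References

[1] Burnetas, A.N. & Katehakis, M.N. (1997) Optimal adaptive policies for Markov decision processes. *Mathematics of Operations Research* **22**(1):222–255.

[2] Tewari, A. & Bartlett, P.L. (2008) Optimistic linear programming gives logarithmic regret for irreducible MDPs. *Advances in Neural Information Processing Systems 20*.

[3] Ok, J., Proutiere, A. & Tranos, D. (2018) Exploration in structured reinforcement learning. *Advances in Neural Information Processing Systems 31*.

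[4] Pesquerel, F. & Maillard, O.-A. (2022) IMED-RL: Regret optimal learning of ergodic Markov decision processes. *Advances in Neural Information Processing Systems 35*.

[5] Boone, V. & Maillard, O.-A. (2025) The regret lower bound for communicating Markov decision processes. arXiv:2501.13013.

[6] Boone, V. (2025) Asymptotically optimal regret in communicating Markov decision processes. arXiv:2505.18064.

[7] Auer, P. & Ortner, R. (2007) Logarithmic online regret bounds for undiscounted reinforcement learning. *Advances in Neural Information Processing Systems 19*.

[8] Jaksch, T., Ortner, R. & Auer, P. (2010) Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research* **11**:1563–1600.

[9] Garivier, A., Ménard, P. & Stoltz, G. (2019) Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research* **44**(2):377–399.

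[10] Honda, J. & Takemura, A. (2015) Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. *Journal of Machine Learning Research* **16**:3721–3756.

[11] Garivier, A., Hadiji, H., Ménard, P. & Stoltz, G. (2022) KL-UCB-Switch: Optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. *Journal of Machine Learning Research* **23**(179):1–66.

[12] Lattimore, T. (2018) Refining the confidence level for optimistic bandit strategies. *Journal of Machine Learning Research* **19**(20):1–32.

[13] Honda, J. & Takemura, A. (2010) An asymptotically optimal bandit algorithm for bounded support models. *Conference on Learning Theory*.

[14] Cover, T.M. (1991) Universal portfolios. *Mathematical Finance* **1**(1):1–29.

[15] Agrawal, S., Juneja, S. & Koolen, W.M. (2021) Regret minimization in heavy-tailed bandits. *Conference on Learning Theory*.

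[16] Orabona, F. & Jun, K.-S. (2021) Tight concentrations and confidence sequences from the regret of universal portfolio. arXiv:2110.14099.

[17] Waudby-Smith, I. & Ramdas, A. (2020) Estimating means of bounded random variables by betting. arXiv:2010.09686.

[18] Pollak, M. (1978) Optimality and almost optimality of mixture stopping rules. *Annals of Statistics* **6**(4):910–916.

[19] Rissanen, J. (1984) Universal coding, information, prediction, and estimation. *IEEE Transactions on Information Theory* **30**(4):629–636.

[20] Puterman, M.L. (1994) *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. New York: John Wiley and Sons.
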